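# THE PRICE OF PROTECTING INDIVIDUAL VARIANCES IN THE ESTIMATION OF A COVARIANCE MATRIX

Claude

*Autonomous unpublished manuscript*

## Summary

Shrinking the sample eigenvalues improves the estimate of a normal covariance matrix as a whole, but it may damage the estimated variance of a given linear combination. We ask how much risk can be saved, at any one covariance matrix, if the mean squared error of every such variance must everywhere stay within a factor $1+a$ of its usual value. Suppose that the dimension $p$ tends to infinity, that its ratio $c=p/k$ to the degrees of freedom stays below a constant less than one, and that $a$ is bounded away from zero and is $o(p)$. We prove that the largest saving under Stein's loss is asymptotic to

$$p\sqrt{2a/k}\,\left\{1+e^{-c/4}(1-c)^{-1/4}\right\}\sin\left(\frac\pi2\wedge\frac{\sqrt c}{2\pi}\log\frac p{2a}\right).$$

The upper bound holds for all estimators, and explicit trimmed estimators approach it. Under quadratic loss the largest fraction of the risk that can be saved is asymptotic to $(2/\pi)\sqrt{2a/p}\,\log(p/2a)$. Consequently, in this range of $p$ and $k$, saving a fixed percentage multiplies the worst-case error for individual variances by a factor of order at least $p$.

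*Key words and phrases:* Covariance matrix, Wishart distribution, Stein's loss, limited translation, trimming, constrained risk inequality.

## 1. Introduction

Let $S$ have the Wishart distribution $W_p(\Sigma,k)$ with $k>p$. An estimator $\hat\Sigma$ is a positive definite function of $S$. Its risk $R(\hat\Sigma,\Sigma)$ is the expectation of Stein's loss

$$L(\hat\Sigma,\Sigma)=\operatorname{tr}(\hat\Sigma\Sigma^{-1})-\log\det(\hat\Sigma\Sigma^{-1})-p.\tag{1.1}$$

The unbiased estimator $W=S/k$ was improved by James and Stein [13] and by Dey and Srinivasan [7]. For large $p$, optimal shrinkage rules were found by Ledoit and Wolf [15] and by Donoho, Gavish and Johnstone [9].

A gain in total risk can be expensive for an individual parameter; see Rao and Shinozaki [17]. For normal means, Efron and Morris [11] showed that limiting the translation of each coordinate bounds the individual risks and retains a fixed part of the gain, however large the dimension. Stein's [18] truncation is a development of this idea. Dey and Srinivasan [8] applied it to the logarithms of the sample eigenvalues. They obtained a trimmed minimax estimator and reported savings of about one half or more at $\Sigma=I$.

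This raises the question whether trimming, or any other device, can achieve for a covariance matrix what Efron and Morris achieved for means. The individual parameters are now the variances $v^t\Sigma v$. Define

$$D(\hat\Sigma)=\sup_{\Sigma,\ v\ne0}E_\Sigma\left(\frac{v^t\hat\Sigma v}{v^t\Sigma v}-1\right)^2,\qquad \Delta(\hat\Sigma,\Sigma)=R(W,\Sigma)-R(\hat\Sigma,\Sigma).\tag{1.2}$$

Then $D(W)=2/k$. Let $\mathcal C(a)$ be the class of estimators with $D(\hat\Sigma)\le2(1+a)/k$. Let $\Delta^*$ be the supremum of the saving $\Delta(\hat\Sigma,\Sigma)$ over $\hat\Sigma\in\mathcal C(a)$ and all $\Sigma$. Both criteria are invariant under linear changes of coordinates, so it is enough to consider the saving at $\Sigma=I$.

We determine $\Delta^*$ along any sequence of problems satisfying

$$p\to\infty,\qquad c=p/k\le c_0<1,\qquad \liminf a>0,\qquad a/p\to0.\tag{1.3}$$

Write

$$\varepsilon=\sqrt{2a/k},\qquad \eta=\sqrt{2a/p},\qquad A=\log(1/\eta),\qquad \kappa=e^{-c/4}(1-c)^{-1/4}.$$

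Thus $\varepsilon=\sqrt c\,\eta$, $k^{-1/2}=O(\varepsilon)$, $p^{-1/2}=O(\eta)$ and $A\to\infty$. The main result is that $\Delta^*/\Delta_0\to1$, where

$$\Delta_0=p\varepsilon(1+\kappa)\sin\left(\frac\pi2\wedge\frac{\sqrt c\,A}\pi\right).\tag{1.4}$$

This is a vanishing fraction of the risk of $W$, so the answer to the question is negative.

The closest work known to us is the following. Bickel [2] studied a normal mean subject to doing well at one point. Brown and Low [3] and Derumigny and Schmidt-Hieber [6] obtained risk and bias inequalities by a change of measure, a method we also use. Takemura and Sheena [19] found restrictions that minimaxity places on a covariance estimator at widely dispersed eigenvalues. Our upper bound rests on the fact that a weak spike in an unknown direction cannot be detected reliably; see Onatski, Moreira and Hallin [16]. We know of no earlier determination of the order of $\Delta^*$.

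In Section 2 we construct the trimmed estimator. In Section 3 we show that no estimator does asymptotically better, starting from an inequality valid for all $k>p$. Section 4 treats percentage improvements and quadratic loss.

Except where stated otherwise, (1.3) is assumed and $p$ is large. The letter $C$ denotes constants which may depend on $c_0$, a lower bound for $a$, and fixed tuning constants. These constants and all remainder terms are uniform in $\Sigma$, $v$ and the estimator.

## 2. Derivation of the trimmed estimator

Let $W=\sum_i x_ir_ir_i^t$ be the spectral decomposition, and put

$$\xi_i=(x_i-1-c)/\sqrt c.$$

We may write $W=\Sigma^{1/2}Z^tZ\Sigma^{1/2}$, where $Z$ is $k\times p$ with independent $N(0,1/k)$ entries. Its singular values all lie within $\sqrt c+t$ of $1$, except with probability at most $2e^{-kt^2/2}$ ([4], Theorem II.13). Its pseudoinverse satisfies $P(\|Z^+\|>t)\le\{e/((1-c)t)\}^{k-p+1}$ ([12], Proposition A.3). Hence

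$$E\|Z\|^8+E\|Z^+\|^8\le C,\qquad E\|Z^tZ-I\|^8\le Cc^4.\tag{2.1}$$

For real $s$, let $\nu_s$ be the probability measure with density

$$\frac{\sqrt{4-\xi^2}}{2\pi(1-s\xi+s^2)},\qquad |\xi|\le2,$$

and, if $|s|>1$, an atom of mass $1-s^{-2}$ at $s+1/s$. These are the familiar rank-one perturbations of the semicircle law $\nu_0$. If $\zeta=\theta+1/\theta$ is nonreal and $|\theta|<1$, then

$$\int\frac{\nu_s(d\xi)}{\xi-\zeta}=-\frac\theta{1-s\theta}.\tag{2.2}$$

The measure $\nu_{-\sqrt c}$ is the Marchenko–Pastur law in the variable $\xi$.

Put $\delta_*=(1-\sqrt{c_0})^2/2$ and $Q=\{\zeta:|\operatorname{Re}\zeta|\le2+\delta_*,\ 0<\operatorname{Im}\zeta\le1\}$. For $\zeta\in Q$ write $y=\operatorname{Im}\zeta$ and

$$z=1+c+\sqrt c\,\zeta=(1+\sqrt c\,\theta)(1+\sqrt c/\theta).$$

Then $\delta_*\le|z|\le6$. Define

$$m=-\frac{1-c}z+\frac{\sqrt c}p\sum_i\frac1{\xi_i-\zeta},\qquad m_0=-\frac{1-c}z+\sqrt c\int\frac{\nu_{-\sqrt c}(d\xi)}{\xi-\zeta}=-\frac1{1+\sqrt c/\theta}.$$

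The statistic

$$d=c^{-1/2}\int_Qy^3|m-m_0|\,d^2\zeta$$

measures the distance of the sample spectrum from the Marchenko–Pastur law.

The first lemma is a form of the anisotropic law of random matrix theory; see [1], [14]. We prove it because we need uniformity over all $\Sigma$ and as $c\to0$.

LEMMA 2.1. *Let $\varphi$ be a real $C^8$ function with compact support in $(-2-\delta_*,2+\delta_*)$, and let $\|\varphi\|$ be its $C^8$ norm.*

(i) $\left|p^{-1}\sum_i\varphi(\xi_i)-\int\varphi\,d\nu_{-\sqrt c}\right|\le C\|\varphi\|d$.

(ii) *$\operatorname{Var}_\Sigma d\le C/p$ for every $\Sigma$, and $E_Id^2\le C/p$.*

(iii) *Let $\Sigma$ have eigenvalues $\lambda_j=1+\sqrt c\,s_j$. Suppose $v^t\Sigma v=1$, and let $u_j$ be the coordinates of $u=\Sigma^{1/2}v$ in an eigenbasis of $\Sigma$. Then there is a random variable $d'$ with $E_\Sigma d'^2\le C/p$ such that*

$$\left|\sum_ix_i\varphi(\xi_i)(r_i^tv)^2-\sum_ju_j^2\int\varphi\,d\nu_{s_j}\right|\le C\|\varphi\|(d+d').$$

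PROOF. The Helffer–Sjöstrand formula ([5], Chapter 2) gives, for all real $\xi$,

$$\varphi(\xi)=\operatorname{Re}\int_Q\frac{\tilde\varphi(\zeta)}{\xi-\zeta}\,d^2\zeta,\qquad|\tilde\varphi(\zeta)|\le C\|\varphi\|y^7.\tag{2.3}$$

This proves (i).

Take $\Sigma$ diagonal, and put $G=(Z\Sigma Z^t-z)^{-1}$ and $M=Z^tGZ$. Then $m=k^{-1}\operatorname{tr}G$. Let $\mu=Em$. From the definitions,

$$\operatorname{Im}\mu,\ \operatorname{Im}m_0\ge\sqrt c\,y/C,\qquad|\mu|,\ |m_0|\le C/y.\tag{2.4}$$

By interlacing, replacing one of the $p$ columns of $Z$ changes $m$ by at most $C\sqrt c/(py)$, and therefore changes $d$ by at most $C/p$. The Efron–Stein inequality gives the first part of (ii), and also

$$E|m-\mu|^2\le Cc/(py^2).\tag{2.5}$$

Gaussian integration by parts gives $EM=\mu I-\Sigma E(mM)-k^{-1}\Sigma E(Z^tG^2Z)$. Since $\|G\|\le1/(\sqrt c\,y)$, it follows from (2.1) and (2.5) that

$$(I+\mu\Sigma)EM=\mu I-\Sigma\mathcal E,\qquad\|\mathcal E\|\le C/(\sqrt p\,y^2).\tag{2.6}$$

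Let $\Sigma=I$. Then $k^{-1}\operatorname{tr}M=1+zm$, and the trace of (2.6) yields

$$|(1+\mu)(1+z\mu)-c\mu|\le c\|\mathcal E\|.$$

The expression on the left is $|z(\mu-m_0)(\mu-m_1)|$, where $m_1=-1/(1+\sqrt c\,\theta)$ has negative imaginary part. By (2.4), $|\mu-m_0|\le C\sqrt c/(\sqrt p\,y^3)$. Together with (2.5), this completes (ii).

For general $\Sigma$ we have

$$\sqrt c\,u^tMu=\sum_i\frac{x_i(r_i^tv)^2}{\xi_i-\zeta}.$$

Put $b=GZu$. The gradient of $u^tMu$ with respect to $Z$ is $2b(u-\Sigma Z^tb)^t$, and $Z(u-\Sigma Z^tb)=-zb$. The gradient therefore has norm at most $C\|Z\|^2\|Z^+\|/(cy^2)$. The Gaussian Poincaré inequality gives

$$\operatorname{Var}(\sqrt c\,u^tMu)\le C/(py^4).$$

Next, $\|(I+\mu\Sigma)^{-1}\Sigma\|\le1/\operatorname{Im}\mu$, so (2.6) gives

$$\sqrt c\left|Eu^tMu-\sum_j\frac{u_j^2\mu}{1+\lambda_j\mu}\right|\le\frac C{\sqrt p\,y^3}.$$

Finally, $|1+\lambda\mu|\ge\operatorname{Im}\mu/|\mu|\ge\sqrt c\,y^2/C$ for real $\lambda$, and likewise for $m_0$. Thus

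$$\sqrt c\left|\frac\mu{1+\lambda_j\mu}-\frac{m_0}{1+\lambda_jm_0}\right|\le C\,\frac{|m-m_0|+|m-\mu|}{\sqrt c\,y^4}.$$

Now $\sqrt c\,m_0/(1+\lambda_jm_0)$ equals (2.2) with $s=s_j$. Integrating the last three bounds against (2.3), and using (2.5), proves (iii). ∎

By (iii), when $d$ is small, a relative change $\varphi(\xi_i)$ in the sample eigenvalues produces a relative change of about $\int\varphi\,d\nu_s$ in the estimated variance of a population principal component with variance $1+\sqrt c\,s$. We now invert this relation.

Fix $1<\rho<c_0^{-1/2}$. Fix a smooth trimming function $\psi$, with values in $[0,1]$, equal to one on $[-2,2]$ and with compact support in $|\xi|<(\rho+1/\rho)\wedge(2+\delta_*)$. Let $U_j$ be the Chebyshev polynomials defined by $\sum_jU_j(\xi)s^j=(1-s\xi+s^2)^{-1}$. They are orthonormal for $\nu_0$.

LEMMA 2.2. *Let $F(s)=\sum_jF_js^j$ have real coefficients and be bounded and analytic in $|s|<\rho$. Put $g_F=\psi\sum_jF_jU_j$. Then $\|g_F\|\le C\sup|F|$, and*

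$$\int g_F\,d\nu_s=\begin{cases}F(s),&|s|\le1,\\ \psi_sF(s)+(1-\psi_s)s^{-2}F(1/s),&|s|>1,\end{cases}\tag{2.7}$$

*where $\psi_s=\psi(s+1/s)$ and the term $\psi_sF(s)$ is zero for $|s|\ge\rho$.*

PROOF. We have $|F_j|\le\rho^{-j}\sup|F|$ and $U_j(s+1/s)=(s^{j+1}-s^{-j-1})/(s-s^{-1})$. Hence $\sum_jF_jU_j$ is analytic and bounded by $C\sup|F|$ on a fixed complex neighbourhood of the support of $\psi$. Cauchy's estimates give the first claim.

For $|s|\le1$, (2.7) follows from orthonormality and continuity. For $|s|>1$, the continuous part of $\nu_s$ is $s^{-2}\nu_{1/s}$, and the atom contributes $\psi_s\{F(s)-s^{-2}F(1/s)\}$. ∎

Formula (2.7) explains the use of trimming: a bound for $F$ on $(-\rho,\rho)$ extends to population eigenvalues of every size.

We now choose $F$. Let

$$\alpha=\frac\pi2\wedge\frac{\sqrt c\,A}{\pi\rho^2},\qquad\omega=2\alpha\Big/\log\frac{\rho+\sqrt c}{\rho-\sqrt c},\qquad F(s)=-\sin\left(\alpha+\omega\log\frac{\rho+s}{\rho-s}\right).$$

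Then $F(0)=-\sin\alpha$, $F(-\sqrt c)=\sin\alpha$, and $|F|\le1$ on $(-\rho,\rho)$. Since $\omega\le\alpha\rho/\sqrt c$, on the whole disc we have

$$|F|\le e^{\pi\omega/2}\le B:=\eta^{-1/(2\rho)},\qquad\text{where }\ \eta B^2\to0,\quad B=o(p^{1/4}).\tag{2.8}$$

One more ingredient is needed to obtain the factor $\kappa$. Let $Y$ be the positive multiple of $(\det W)^{1/2}e^{-\operatorname{tr}W/2}$ for which $E_IY^2=1$. The Wishart integral gives

$$E_\Sigma Y^2=\prod_jq(\lambda_j),\qquad q(\lambda)=\lambda\left(1+\frac{2(\lambda-1)}{k+2}\right)^{-(k+2)/2}.\tag{2.9}$$

The function $q$ increases to $q(1)=1$ and then decreases, and $(1+\lambda)^2q(\lambda)\le C$ for $k\ge4$. The same integral gives

$$(E_IY)^2=\frac{\Gamma_p((k+1)/2)^2}{\Gamma_p(k/2)\Gamma_p(k/2+1)}\cdot\frac{(1+2/k)^{p(k+2)/2}}{(1+1/k)^{p(k+1)}}=\kappa^{-2}+o(1).\tag{2.10}$$

Here we used $\Gamma_p((n+1)/2)/\Gamma_p(n/2)=\Gamma((n+1)/2)/\Gamma((n+1-p)/2)$.

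Define

$$F_+(s)=\frac{1+F(s)}{2\,q(1+\sqrt c\,s)^{1/2}},\qquad F_-(s)=\frac{1-F(s)}2,\qquad g_\pm=g_{F_\pm}.$$

By Lemma 2.2, $\|g_\pm\|\le CB$. Finally, put $\bar Y=Y\wedge(\rho-1)^{-1}$ and $\chi=1\wedge(2-p^{1/4}d)_+$.

THEOREM 2.1. *Assume (1.3), and consider the trimmed estimator*

$$\hat\Sigma^T=\sum_ix_i(1+\gamma_i)r_ir_i^t,\qquad\gamma_i=\frac\varepsilon\rho\,\chi\,\{\bar Yg_+(\xi_i)-g_-(\xi_i)\}.\tag{2.11}$$

*For all large $p$ it is positive definite and belongs to $\mathcal C(a)$. Given $\delta>0$, if $\rho$ is close enough to one, then $\Delta(\hat\Sigma^T,I)\ge(1-\delta)\Delta_0$ for all large $p$.*

PROOF. We have $|\gamma_i|\le C\varepsilon B\to0$, which gives positive definiteness.

Fix $\Sigma$ and $v$ with $v^t\Sigma v=1$, and put $N=v^tWv-1=|Zu|^2-1$. Since $\chi d\le2p^{-1/4}$, Lemma 2.1(iii) and (2.8) give

$$v^t\hat\Sigma^Tv-1=N+\frac\varepsilon\rho\chi(\bar Y\beta_+-\beta_-)+o_{L^2}(\varepsilon),\qquad\beta_\pm=\sum_ju_j^2\int g_\pm\,d\nu_{s_j}.\tag{2.12}$$

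The numbers $\beta_\pm$ are bounded by $C$, by (2.7).

For real $|s|<\rho$, the numbers $q(1+\sqrt c\,s)^{1/2}F_+(s)$ and $F_-(s)$ are nonnegative and sum to one. If $|s_j|>1$, then $q(\lambda_j)\le q(1+\sqrt c/s_j)$ by unimodality. Hence (2.7) gives, for every $j$,

$$q(\lambda_j)^{1/2}\left|\int g_+\,d\nu_{s_j}\right|+\left|\int g_-\,d\nu_{s_j}\right|\le1.$$

By (2.9), $E\bar Y^2\le q(\lambda_j)$ for every $j$. Minkowski's inequality now shows that

$$E(\bar Y\beta_+-\beta_-)^2\le1.\tag{2.13}$$

Consider next the cross term in the square of (2.12). The derivative of $\log Y$ along $Z(I+tuu^t)$ at $t=0$ is $1-u^tZ^tZ\Sigma u$. If $\lambda_1$ is the largest eigenvalue of $\Sigma$, integration by parts in $Zu$ gives

$$|EN\bar Y|\le k^{-1}E\{Y(1+\lambda_1\|Z\|^2)\}\le Ck^{-1}(1+\lambda_1)q(\lambda_1)^{1/2}\le C/k.$$

Also $EN=0$, $EN^2=2/k$, $\bar Y$ is bounded, and $\operatorname{Var}\chi\le Cp^{-1/2}$ by Lemma 2.1(ii). Thus $EN\chi$ and $EN\chi\bar Y$ are both $o(k^{-1/2})$. It follows from (2.12) and (2.13) that

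$$D(\hat\Sigma^T)\le2/k+\varepsilon^2\{\rho^{-2}+o(1)\}\le2(1+a)/k.$$

Now let $\Sigma=I$ and put $j(\gamma)=\gamma-\log(1+\gamma)$. Any estimator of the form $\sum_ix_i(1+\gamma_i)r_ir_i^t$ satisfies

$$L(W,I)-L(\hat\Sigma,I)=\sum_i\{(1-x_i)\gamma_i-j(\gamma_i)\}.\tag{2.14}$$

For (2.11), $j(\gamma_i)\le C\varepsilon^2B^2=o(\varepsilon\sqrt c)$. With $x=1+c+\sqrt c\,\xi$ we have $x\,d\nu_{-\sqrt c}=d\nu_0$. Therefore Lemmas 2.1(i) and 2.2 give

$$p^{-1}\sum_i(1-x_i)g_\pm(\xi_i)=F_\pm(-\sqrt c)-F_\pm(0)+O(\sqrt c\,Bd).$$

The remainder has mean absolute value $o(\sqrt c)$. Since $q\le1$,

$$F_+(-\sqrt c)-F_+(0)\ge q(1-c)^{-1/2}\sin\alpha,\qquad F_-(-\sqrt c)-F_-(0)=-\sin\alpha.$$

Here $q(1-c)^{-1/2}=\kappa^2+o(1)$. Lemma 2.1(ii) gives $E\chi\to1$. From (2.10) and $Y-\bar Y\le(\rho-1)Y^2$ we obtain $E\chi\bar Y\ge\kappa^{-1}-(\rho-1)-o(1)$. As $\sqrt c=O(\sin\alpha)$, we conclude that

$$\Delta(\hat\Sigma^T,I)\ge\frac{p\varepsilon}\rho\{1+\kappa-(\rho-1)\kappa^2-o(1)\}\sin\alpha.$$

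By concavity, $\sin\alpha$ is at least $\rho^{-2}$ times the sine in (1.4). The theorem follows. ∎

*Remark 2.1.* The direct analogue of limited translation would require $|v^t(\hat\Sigma-W)v|\le\varepsilon v^tWv$ for every sample and every $v$. By concavity of $\log\det$, such a rule saves at most $\varepsilon E_I\sum_i|1-x_i|\le p\varepsilon\sqrt{(p+1)/k}$. This is $o(\Delta_0)$ when $c\to0$. The estimator (2.11) does better by making larger, oscillating changes in the eigenvalues, which nearly cancel in every fixed direction.

## 3. An upper bound for the saving

For an arbitrary estimator with $D(\hat\Sigma)<\infty$, put $H=\hat\Sigma-W$ and $T=D(\hat\Sigma)^{1/2}+(2/k)^{1/2}$. Then

$$E_\Sigma(v^tHv)^2\le T^2(v^t\Sigma v)^2\quad\text{for all }\Sigma,v.\tag{3.1}$$

We begin with an inequality which does not need (1.3).

THEOREM 3.1. *For all $k>p$, all $\Sigma$ and every estimator,*

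$$\Delta(\hat\Sigma,\Sigma)\le\{p+(p+1)\kappa_{p,k}\}\{D(\hat\Sigma)^{1/2}+(2/k)^{1/2}\},$$

*where*

$$\kappa_{p,k}^2=e^{-p/(2k)}\,\frac{\Gamma((k+1)/2)\,\Gamma((k-p)/2)}{\Gamma(k/2)\,\Gamma((k-p+1)/2)}.$$

PROOF. We may suppose that $D(\hat\Sigma)<\infty$ and $\Sigma=I$. By concavity,

$$\Delta(\hat\Sigma,I)\le kE_I\operatorname{tr}(S^{-1}H)-E_I\operatorname{tr}H.\tag{3.2}$$

By (3.1), $|E_I\operatorname{tr}H|\le pT$.

Let $s=1-1/k$. Give $w\in\mathbb R^p$ the density proportional to $(s+|w|^2)^{-k/2}$. Given $w$, let $S\sim W_p(\Sigma_w,k)$ with $\Sigma_w^{-1}=sI+ww^t$. Write $E^*$ for expectation under the joint law. Inspection of the joint density shows that

$$S\sim W_p(I/s,k-1),\qquad w\mid S\sim N(0,S^{-1}),\qquad\beta:=w^t\Sigma_ww\sim\operatorname{Beta}\left(\frac p2,\frac{k-p}2\right).$$

Let $\Psi$ be the density of $W_p(I,k)$ with respect to $W_p(I/s,k-1)$. Then

$$E_I\operatorname{tr}(S^{-1}H)=E^*(\Psi\,w^tHw)\le(E^*\Psi^2)^{1/2}\{E^*(w^tHw)^2\}^{1/2}.\tag{3.3}$$

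The Wishart integral gives

$$E^*\Psi^2=\frac{\Gamma_p((k+1)/2)\,\Gamma_p((k-1)/2)}{\Gamma_p(k/2)^2}\{s^{k-1}(2-s)^{k+1}\}^{-p/2}\le\kappa_{p,k}^2,$$

because $(1-x)\log(1-x)+(1+x)\log(1+x)\ge x^2$. By (3.1), $E^*(w^tHw)^2\le T^2E^*\beta^2\le T^2(p+1)^2/k^2$. Substitution in (3.2) finishes the proof. ∎

We return to (1.3) and let $\hat\Sigma\in\mathcal C(a)$, so that $T=O(\varepsilon)$. By convexity, averaging $O^t\hat\Sigma(OSO^t)O$ over the orthogonal group increases neither $D$ nor the risk at $I$. We may therefore assume that $\hat\Sigma$ is orthogonally equivariant. In that case $H=\sum_ih_ir_ir_i^t$.

The next lemma replaces $T$ by $\varepsilon$ at a weak spike.

LEMMA 3.1. *Fix $0<\tau<1$. Uniformly over $\sigma>0$, unit vectors $v$ and $|t|\le\tau\sqrt c$, at $\Sigma=\sigma(I+tvv^t)$ we have*

$$E_\Sigma(v^tHv)^2\le\{1+o(1)\}\varepsilon^2(v^t\Sigma v)^2.$$

PROOF. By rescaling the estimator, take $\sigma=1$. The likelihood ratio against $\Sigma=I$ is

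$$\Lambda_{t,v}=(1+t)^{-k/2}\exp\{t\,v^tSv/(2+2t)\}.$$

It is analytic in $L^2(P_I)$ for complex $|t|<1$, and

$$E_I\Lambda_{t,v}\overline{\Lambda_{t,v'}}=\{1-|t|^2(v^tv')^2\}^{-k/2}.$$

For independent uniform unit vectors, $E(v^tv')^{2n}=(1/2)_n/(p/2)_n$, where $(x)_n$ is the rising factorial. Also $(k/2)_n/(p/2)_n\le c^{-n}$. Expansion in powers of $|t|^2$ therefore gives, for $|t|<\sqrt c$,

$$E_I\left|\int\Lambda_{t,v}\,dv\right|^2\le\left(1-\frac{|t|^2}c\right)^{-1/2},\qquad E_I\left\|\int vv^t\Lambda_{t,v}\,dv\right\|_F^2\le\frac1p\left(1-\frac{|t|^2}c\right)^{-3/2}.\tag{3.4}$$

Averaging (3.1) over $v$ gives $E_I\operatorname{tr}H^2\le p(p+2)T^2/2$.

By equivariance, $b(t)=E_I(\Lambda_{t,v}\,v^tHv)$ does not depend on $v$. Average over $v$ and apply the Cauchy–Schwarz inequality. This gives $|b(t)|\le C\sqrt p\,\varepsilon$ on $|t|\le(3+\tau)\sqrt c/4$. Hence $|b''(t)|\le C\sqrt p\,\varepsilon/c$ on $|t|\le(1+\tau)\sqrt c/2$.

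For real $t$ in this range, (3.1) gives $|b(t)|\le2T$. Taylor's formula with step $\sqrt c\,p^{-1/4}$ now yields, for real $|t|\le\tau\sqrt c$,

$$|b'(t)|\le C\eta p^{1/4}=o(a).$$

The score for $t$ is $kN/(2+2t)$, where $N=v^tWv/(1+t)-1$. Consequently

$$\frac{2(1+a)}k\ge E_\Sigma\left(N+\frac{v^tHv}{1+t}\right)^2=\frac2k+\frac{4b'(t)}k+E_\Sigma\left(\frac{v^tHv}{1+t}\right)^2.$$

This proves the lemma. ∎

We next express the constraint as a bound on an analytic function. Fix $\tau,\delta\in(0,1)$ with $(1+\delta)\tau<1$. Let $\delta_0=\{\delta_*\wedge(1-\tau)^2\}/3$, and let $\delta_1>0$ be a small constant chosen below. Define

$$\Omega=\{\max_i|\xi_i|\le2+\delta_0,\ d\le\delta_1\}.$$

The singular value bound and Lemma 2.1(ii) give $P_I(\Omega^c)=O(1/p)$. Put

$$f(\theta)=E_I\left[\frac{1_\Omega}p\sum_i\frac{h_i}{1-\theta\xi_i+\theta^2}\right],\qquad n_H=E_I\left[\frac{1_\Omega}p\sum_i|h_i|\right].$$

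LEMMA 3.2. *The function $f$ is analytic on $|\theta|\le\tau$, and $|f|\le Cn_H$ there. If $\delta_1$ is small enough, there is a constant $C_1$ such that, uniformly for real $|\theta|\le\tau$,*

$$|f(\theta)|\le\{1+\delta+o(1)\}\varepsilon e^{C_1\theta^2}+Cn_H/p.\tag{3.5}$$

PROOF. On $\Omega$, the denominators have modulus at least $(1-\tau)^2-\delta_0>0$. This gives the first assertion.

Let $\theta\ne0$ be real. Put $t=\sqrt c\,\theta$, $\sigma=\operatorname{sgn}\theta$ and $z=1+c+\sqrt c(\theta+1/\theta)$. Consider the shell

$$\mathcal W=\left\{w:\ |w|^2=\frac{|t'|}{1+t'}\ \text{ for some }t'\text{ with }|t'/t-1|\le\delta\right\}.$$

For $w\in\mathcal W$ put $\Sigma_w=(I-\sigma ww^t)^{-1}$. Then $\Sigma_w=I+t'ww^t/|w|^2$ and $w^t\Sigma_ww=|t'|$.

Give $w$ the density on $\mathcal W$ proportional to

$$(1-\sigma|w|^2)^{-k/2}\exp(-\sigma kz|w|^2/2),$$

and let $S\mid w\sim W_p(\Sigma_w,k)$. Write $E^*$ for the joint expectation and $\Lambda$ for the marginal likelihood ratio against $P_I$. By Lemma 3.1,

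$$\{E^*(w^tHw)^2\}^{1/2}\le\{1+\delta+o(1)\}\varepsilon|t|.\tag{3.6}$$

On $\Omega$, the posterior law of $w$ is $N(0,V)$ conditioned on $\mathcal W$, where

$$V=\sigma(kzI-S)^{-1}=\frac{|t|}p\sum_i\frac{r_ir_i^t}{1-\theta\xi_i+\theta^2}.$$

Apply Lemma 2.1(i) to $(1-\theta\xi+\theta^2)^{-1}$, cut off smoothly between $|\xi|=2+\delta_0$ and $|\xi|=2+2\delta_0$. It gives $\operatorname{tr}V=|t|\{(1+t)^{-1}+O(\delta_1)\}$.

The shell contains every $w$ for which $|w|^2$ differs from $|t|/(1+t)$ by a relative amount at most $\delta/2$. Choose $\delta_1$ so that $\operatorname{tr}V$ differs from it by a relative amount at most $\delta/4$. Under $N(0,V)$, the fourth central moment of $|w|^2$ is $O(t^4/p^2)$, so $\mathcal W$ has probability $1-O(p^{-2})$. By the Cauchy–Schwarz inequality, conditioning multiplies each second moment of $r_i^tw$ by $1+O(1/p)$. Hence

$$|t|f(\theta)=E^*(1_\Omega\Lambda^{-1}w^tHw)+O(|t|n_H/p).\tag{3.7}$$

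It remains to bound $E^*(1_\Omega\Lambda^{-2})=E_I(1_\Omega\Lambda^{-1})$. On $\Omega$, the Gaussian integral shows that $\Lambda$ is a nonrandom multiple of $\{1+o(1)\}e^\Phi$, where

$$\Phi=-\tfrac12\sum_i\log(1-\theta\xi_i+\theta^2).$$

Extend $\Phi$ to all samples by clipping each $\xi_i$ to $[-2-\delta_0,2+\delta_0]$. Each summand is then a $C|\theta|/\sqrt c$-Lipschitz function of a singular value of $Z$. The vector of singular values is 1-Lipschitz in the Frobenius norm. Thus $\Phi$ is a $C|\theta|$-Lipschitz function of the standard Gaussian matrix $\sqrt kZ$. Gaussian concentration gives $E_Ie^\Phi\,E_Ie^{-\Phi}\le e^{2C_1\theta^2}$, whence

$$E_I(1_\Omega\Lambda)\,E_I(1_\Omega\Lambda^{-1})\le\{1+o(1)\}e^{2C_1\theta^2}.$$

The prior is rotation invariant, so (3.4) gives $E_I\Lambda^2\le C$. Therefore $E_I(1_\Omega\Lambda)\ge1-CP_I(\Omega^c)^{1/2}\to1$. Now (3.5) follows from (3.6), (3.7) and the Cauchy–Schwarz inequality. The case $\theta=0$ follows by continuity. ∎

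The sine in (1.4) comes from the following local form of Bernstein's inequality.

LEMMA 3.3. *Let $F_n$ be analytic on the closed unit disc, with $|F_n|\le e^{B_n}$ there, where $B_n\to\infty$. Suppose that $F_n$ maps $[-1,1]$ into $[-1,1]$. If $0<y_n\to0$, then*

$$|F_n'(0)|\le\{1+o(1)\}\frac{4B_n}\pi,\qquad|F_n(-y_n)-F_n(0)|\le\{2+o(1)\}\sin\left(\frac\pi2\wedge\frac{2B_ny_n}\pi\right).$$

PROOF. The maximum principle in each half disc gives

$$\log|F_n(\theta)|\le\frac{2B_n}\pi\left|\arg\frac{1+\theta}{1-\theta}\right|.$$

Hence the functions $F_n(\pi z/(4B_n))$ form a normal family. Every limit $G$ is entire, is real on the real axis, and satisfies $|G(z)|\le e^{|\operatorname{Im}z|}$.

Duffin and Schaeffer [10] proved that such a function satisfies $G'^2+G^2\le1$ on the real axis. Thus $|G'|\le1$ and $\arcsin G$ is 1-Lipschitz there. In particular, $|G(-x)-G(0)|\le2\sin(x/2)$ for $0\le x\le\pi$.

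The first assertion follows from convergence of derivatives. For the second, pass to a subsequence along which $4B_ny_n/\pi\to x\in[0,\infty]$. Use the locally uniform convergence of derivatives if $x=0$, the last inequality if $0<x<\pi$, and the trivial bound $2$ otherwise. ∎

THEOREM 3.2. *Under (1.3), $\Delta^*/\Delta_0\to1$.*

PROOF. By Theorem 2.1, only the upper bound remains. Take any sequence of orthogonally equivariant estimators in $\mathcal C(a)$ with $\Delta=\Delta(\hat\Sigma,I)\ge0$. Passing to a subsequence, suppose that $c$ converges.

*Case 1: the limit of $c$ is positive.* The sine in (1.4) is eventually one. Choose $\tau\in(\sqrt{c_0},1)$. In the proof of Theorem 3.1 we have $\Sigma_w=s^{-1}(I-\beta ww^t/|w|^2)$. Also $\beta-c\to0$ in probability, so $\beta\le\tau\sqrt c$ with probability tending to one. Use Lemma 3.1 on this event and (3.1) on its complement. This gives

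$$E^*(w^tHw)^2\le\{1+o(1)\}\varepsilon^2c^2.$$

Lemma 3.1 with $t=0$ gives $|E_I\operatorname{tr}H|\le\{1+o(1)\}p\varepsilon$. Since $\kappa_{p,k}=\kappa+o(1)$, (3.2) and (3.3) yield $\Delta\le\{1+o(1)\}\Delta_0$.

*Case 2: $c\to0$.* Now $\kappa\to1$ and $p\varepsilon\sqrt c=o(\Delta_0)$. Put $\gamma_i=h_i/x_i$. Since $x_i=1+\sqrt c\,\xi_i+c$,

$$J:=E_I\left[\frac{1_\Omega}p\sum_i(1-x_i)\gamma_i\right]=f(-\sqrt c)-f(0).$$

We have $L(W,I)\le\sum_i(x_i-1)^2/x_i$. By (2.1), the $L^2$ norm of this loss is at most $Cpc$. Hence $\Omega^c$ contributes at most $Cpc/\sqrt p\le Cp\varepsilon\sqrt c$ to $\Delta$.

On $\Omega$ we have $\delta_*\le x_i\le5$. The function $j$ is convex, increases on $[0,\infty)$, and satisfies $j(\gamma)\ge j(|\gamma|)$. By (2.14) and Jensen's inequality,

$$0\le\Delta/p\le J-j(n_H/5)+C\varepsilon\sqrt c.\tag{3.8}$$

Now $J\le C\sqrt c\,n_H$, and $j(x)\ge(x\wedge x^2)/4$ for $x\ge0$. Thus (3.8) implies

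$$n_H\le C\sqrt c=C\varepsilon/\eta.$$

In particular $n_H/p=o(\varepsilon)$. By Lemma 3.2, the function

$$\tilde f(\theta)=\frac{f(\tau\theta)e^{-C_1\tau^2\theta^2}}{(1+2\delta)\varepsilon}$$

maps $[-1,1]$ into itself and is bounded by $Cn_H/\varepsilon$ on the unit disc. Moreover

$$J=(1+2\delta)\varepsilon\{\tilde f(-\sqrt c/\tau)-\tilde f(0)\}+O(\varepsilon c).$$

We apply Lemma 3.3 twice. Taking $B_n=A+C$ first gives $J\le C\varepsilon\sqrt c\,A$. Inserting this in (3.8) improves the bound on $n_H$ to

$$n_H\le C(\varepsilon\sqrt c\,A)^{1/2}=C\varepsilon(A/\eta)^{1/2}.$$

We may therefore take $B_n=\{1+o(1)\}A/2$. This gives

$$\frac\Delta p\le\{2+o(1)\}(1+2\delta)\,\varepsilon\sin\left(\frac\pi2\wedge\frac{\sqrt c\,A}{\pi\tau}\right)+C\varepsilon\sqrt c.$$

Hence $\limsup\Delta/\Delta_0\le(1+2\delta)/\tau$. Letting $\delta\downarrow0$ and then $\tau\uparrow1$ completes the proof. ∎

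## 4. The percentage improvement in risk

Since $E\log\chi^2_n\le\log n$, the constant risk of $W$ satisfies

$$R(W,\Sigma)=\sum_i(\log k-E\log\chi^2_{k-i+1})\ge p(p-1)/(2k).$$

On the other hand, $\Delta_0\le Cpc\,\eta A$ and $\eta A\to0$. This leads to the following conclusion.

COROLLARY 4.1. *Let $p\to\infty$ with $p/k\le c_0<1$. Suppose that a sequence of estimators saves a fixed positive fraction of the Stein risk of $W$ at some sequence of covariance matrices. Then*

$$\liminf\ (k/p)\,D(\hat\Sigma)>0.$$

*If also $p/k$ is bounded away from zero, then $D(\hat\Sigma)$ is bounded away from zero, and this applies to every sequence of minimax estimators.*

PROOF. If the first assertion failed, $a=1\vee\{kD(\hat\Sigma)/2\}$ would satisfy (1.3) along a subsequence. By Theorem 3.2 the fraction saved would then tend to zero.

By the value of the minimax risk in [13], a minimax estimator saves at least

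$$\sum_i\log\frac k{k+p+1-2i}=-\frac12\sum_i\log\left\{1-\frac{(p+1-2i)^2}{k^2}\right\}\ge\frac{p(p^2-1)}{6k^2}.$$

Since $R(W,\Sigma)\le Cpc$, this is a fixed fraction when $p/k$ is bounded away from zero. ∎

Thus, when $p$ and $k$ are comparable in this sense, no minimax estimator estimates individual variances with relative mean squared error tending uniformly to zero. This includes the estimator of [8] at every trimming point. For $W$ the same error is $2/k$.

For the quadratic loss $\operatorname{tr}(\hat\Sigma\Sigma^{-1}-I)^2$, the risk of $W$ is $p(p+1)/k$. Here the leading term of the best percentage improvement does not involve $k$.

THEOREM 4.1. *Under (1.3), the supremum over $\hat\Sigma\in\mathcal C(a)$ and $\Sigma$ of the fraction of the quadratic risk of $W$ that is saved equals*

$$\{1+o(1)\}\frac4\pi\,\eta A=\{1+o(1)\}\frac2\pi\sqrt{\frac{2a}p}\,\log\frac p{2a}.$$

PROOF. This loss is also invariant and convex. We may again take $\Sigma=I$ and an orthogonally equivariant estimator whose saving $\Delta_2$ is nonnegative. The reduction in loss is $\sum_i\{-2(c+\sqrt c\,\xi_i)h_i-h_i^2\}$. Treating $\Omega^c$ by (2.1) as before, we obtain

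$$0\le\Delta_2/p\le J_2-n_H^2+C\varepsilon\sqrt c,\qquad J_2=-2cf(0)-2\sqrt c\,f'(0).\tag{4.1}$$

Since $J_2\le C\sqrt c\,n_H$, we have $n_H\le C\sqrt c$. Lemma 3.2 holds for all $c\le c_0$, so the first assertion of Lemma 3.3 applies to $\tilde f$. It gives $J_2\le C\varepsilon\sqrt c\,A$, and then (4.1) gives $n_H\le C\varepsilon(A/\eta)^{1/2}$. A second application yields

$$|f'(0)|\le\{1+o(1)\}(1+2\delta)\frac{2\varepsilon A}{\pi\tau}.$$

As $f(0)=O(\varepsilon)$, letting $\delta\downarrow0$ and $\tau\uparrow1$ proves that $\Delta_2\le\{1+o(1)\}(4/\pi)pc\,\eta A$.

For the reverse inequality, take

$$F(s)=-\sin\left(\frac A{\pi\rho}\log\frac{\rho+s}{\rho-s}\right),\qquad\gamma_i=\frac\varepsilon\rho\,\chi\,g_F(\xi_i)$$

in (2.11). The bound $|F|\le B$ of (2.8) still holds, and (2.7) gives $|\int g_F\,d\nu_s|\le1$ for all $s$. The first part of the proof of Theorem 2.1, without the factor $\bar Y$, shows that this estimator belongs to $\mathcal C(a)$ for large $p$.

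Since $\int g_F\,d\nu_0=F(0)=0$ and $\int\xi g_F\,d\nu_0=F'(0)$, Lemma 2.1 gives

$$\frac{\Delta_2}p=-\frac{2\varepsilon\sqrt c}\rho F'(0)\,E_I\chi+o(\varepsilon\sqrt c)=\{1+o(1)\}\frac{4c\,\eta A}{\pi\rho^3}.$$

Letting $\rho\downarrow1$ completes the proof. ∎

*Remark 4.1.* The estimator (2.11) is designed for the constraint on $D$ and the saving at $I$. It is not claimed to be minimax or to dominate $W$ everywhere. Of our results, only Theorem 3.1 and the inequality in Remark 2.1 give bounds on the saving at the small dimensions tabulated in [8]. The exact trade-off when $a$ is proportional to $p$, or when $p/k\to1$, is not determined here.
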